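# Minimax PAC Learning with the Log Loss, and the Limits of Weak Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Hoeven, Olkhovskaia and van Erven showed that estimating a distribution on $K$ outcomes in Kullback-Leibler divergence, with probability $1-\delta$, costs at least order $\ln(K)\ln(1/\delta)/n$. They introduced weak hypothesis testing to explain this term. We determine how far this picture extends when the outcome is a label determined by a covariate. For every concept class, over any label set, we find the minimax log loss up to absolute constants, and we give a one-parameter family of estimators that matches any given estimator, up to a constant, at all confidence levels at once. The factor multiplying $\ln(1/\delta)$ has two sources, the number of labels and the star number of the class, and it can be of order $\ln n$ even with two labels. Neither weak nor ordinary hypothesis testing can recover the resulting rate: for halfplanes at $\delta=1/n$, both certify at most order $\ln(n)/n$, while the truth is $\ln^2(n)/n$. At constant confidence, we show that the optimal log loss of a binary class of VC dimension $d$ agrees with the classification error of the worst empirical risk minimizer up to a factor of order $\ln(2d)$, and that this factor is necessary.

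## 1 Introduction

Let $\mathcal C$ be a class of functions, called concepts, from a set $\mathcal X$ to a set of labels $\mathcal Y$. An instance $P=(\mu,h)$ consists of a distribution $\mu$ on $\mathcal X$ and a concept $h\in\mathcal C$, both unknown. From $n$ independent examples $(X,h(X))$ with $X\sim\mu$, an estimator builds a predictor $\hat q$, which assigns a probability mass function $\hat q(\cdot\mid x)$ on $\mathcal Y$ to every point $x$. Its risk is the expected log loss
$$R_P(\hat q)=\mathbb E_{X\sim\mu}\big[-\ln \hat q(h(X)\mid X)\big],$$
which is the average Kullback-Leibler (KL) divergence of the true conditional distribution from the predicted one. We ask for the minimax rate $r_n^*(\delta)$, the smallest risk that can be guaranteed for all instances with probability $1-\delta$. Throughout, $L=\ln(1/\delta)$.

For a random outcome on $K$ symbols without covariates, the corresponding rate is known. Van der Hoeven, Olkhovskaia and van Erven (2025) proved a lower bound of order $(K+L\ln K)/n$ and matched it up to a factor $\ln\ln K$ on the first term. Mourtada (2025) independently obtained matching bounds. That rate therefore cannot be improved beyond constants. Van der Hoeven et al. view the problem as the simplest case of PAC learning with an unbounded loss and ask for extensions, so we examine how far their results extend. Their solution has three features that could hold more generally:

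1. The factor multiplying $L$ is the logarithm of the number of outcomes. It replaces the factor $\ln n$ in the earlier bound of van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023).
2. This factor is certified by *weak hypothesis testing*, the task of ruling out just one of several candidate distributions.
3. The rate is nearly attained by additive smoothing followed by suffix averaging.

For a binary class of VC dimension $d$, the first feature suggests the rate $(d+L)/n$. This is the optimal rate for classification error (Hanneke, 2016a), so it is a lower bound here, because a predictor can be rounded to a classifier. In the other direction, smoothing an optimal classifier gives an upper bound of order $(d+L)\ln(2+n/(d+L))/n$. We close this gap for every class. The first two features turn out to fail, while the third holds in a strong form.

**Main Results.** The rate depends on three parameters. The first is the number of labels that remain possible at a point after one example has been seen:
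$$K=\sup_{x_0,y_0,x}\big|\{h(x): h\in\mathcal C,\ h(x_0)=y_0\}\big|.$$
We assume $2\le K<\infty$. If $K=1$ the rate is zero, and if $K=\infty$ the proof of Theorem 5(b) shows that it is infinite. A binary class with at least three concepts has $K=2$.

For the other two parameters, fix an example $(x_0,y_0)$, called the *anchor*, and a finite set $U\subseteq\mathcal X\setminus\{x_0\}$. If the set of patterns
$$F=\{h|_U: h\in\mathcal C,\ h(x_0)=y_0\}$$
is nonempty, we call it a *projection* of size $|U|$. Two patterns are *neighbors* if they differ at exactly one point. With maxima over all projections of size at most $n$, define
$$\Delta_n=\max_F\max_{f\in F}\ \#\{\text{neighbors of $f$ in $F$}\},\qquad D_n=\max_F\max_{\mathbf f}\sum_{x\in U}H\big(\mathbf f(x)\mid \mathbf f_{-x}\big).$$
Here $\mathbf f$ ranges over random elements of $F$, $\mathbf f_{-x}$ is the restriction to $U\setminus\{x\}$, and $H$ is Shannon entropy. The sum is the erasure entropy of Verdú and Weissman (2008). For binary classes, $\Delta_n$ is within a factor $2$ of $\min\{\mathfrak s,n\}$, where $\mathfrak s$ is the star number of Hanneke and Yang (2015).

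We show that, for every class and all $\delta\in[e^{-n},1/4]$,
$$\frac1{129}\cdot\frac{D_n+L\ln(K+\Delta_n/L)}{n}\ \le\ r_n^*(\delta)\ \le\ 24\cdot\frac{D_n+L\ln(K+\Delta_n/L)}{n}.\tag{1}$$
The upper bound is attained by an estimator $\hat q^{\gamma}$ with a smoothing parameter $\gamma>0$. This family also captures every possible trade-off between confidence levels. Writing $r_n(\hat q,\delta)$ for the worst-case rate of an estimator, we show that for every $\hat q$ there is a single $\gamma$ such that
$$r_n(\hat q^{\gamma},\delta)\le 1288\,r_n(\hat q,\delta)\qquad\text{for all }\delta\in[e^{-n},1/4].\tag{2}$$

For binary classes with $n\ge d+L$, and with $s=\min\{\mathfrak s,n\}$, (1) implies
$$d+L\ln\Big(2+\frac sL\Big)\ \lesssim\ n\,r_n^*(\delta)\ \lesssim\ (d+L)\ln\Big(2+\frac{s}{d+L}\Big).\tag{3}$$
Thus the star number alone determines the rate once $L\ge d$, and the rate is $O(1/n)$ for fixed $\delta$ exactly when $\mathfrak s<\infty$. For $d\ge2$ and $n\ge d+L$, the following classes all have classification rate $(d+L)/n$, but they behave differently under the log loss.

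| Class | Order of $n\,r_n^*(\delta)$ |
|---|---|
| Parities on $\{0,1\}^d$ | $d+L$ |
| Conjunctions on $\{0,1\}^d$ | $d+L\ln\big(2+\min\{2^d,n\}/L\big)$ |
| Halfspaces in $\mathbb R^d$ | $(d+L)\ln\big(2+n/(d+L)\big)$ |

For conjunctions with $n\ge2^d$ and $L\le 2^{d/2}$, dimension and confidence multiply: the rate is $dL/n$.

Next, we determine the reach of weak hypothesis testing in this problem. For every class and every choice of hypotheses, it certifies at most $L\ln(K)/n$. For halfplanes at $\delta=1/n$, both weak and ordinary hypothesis testing give $O(\ln(n)/n)$, and so does the rate at constant confidence. The minimax rate is of order $\ln^2(n)/n$.

Finally, we relate $D_n$ to a classical quantity. For a binary class, let $\varepsilon_n$ be the worst-case expected classification error of the worst concept consistent with the sample, that is, of the worst empirical risk minimizer (ERM). We prove that
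$$D_n\ \lesssim\ n\,\varepsilon_n\ \lesssim\ D_n\ln(2d),\tag{4}$$
and that neither side can be improved. Optimal classifiers avoid the logarithmic overhead of ERM. Up to the factor $\ln(2d)$, that same overhead is unavoidable for every estimator under the log loss.

**Further Related Work.** Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) found the optimal high-probability KL rates for aggregating $M$ densities, in the worst case over dictionaries. Louati (2026) treated unrestricted conditional distributions on finite sets. Bilodeau, Foster and Roy (2023) bound the expected risk of general conditional models up to logarithmic factors, and such factors are our subject here. Sequential log-loss regret for VC classes is studied by Bhatt and Kim (2021) and Wu and Szpankowski (2026). For ERM, Hanneke (2016b) proved $d+\ln s\lesssim n\varepsilon_n\lesssim d\ln(2+s/d)$ for $n\ge d$. Those bounds can differ by a factor of order $d$, compared with $\ln(2d)$ in (4).

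Our estimator is a log-loss version of the one-inclusion predictor of Haussler, Littlestone and Warmuth (1994). Minimax duality for batch prediction with the log loss appears in Fogel and Feder (2018). We pass from leave-one-out bounds to high-probability bounds by the martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023).

**Outline.** Section 2 contains the upper bounds. Section 3 contains the lower bounds and the limits of the testing reductions, and Section 4 discusses what remains open. Appendix A derives (3) and the table. Appendices B and C contain the deferred proofs.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Estimators may be randomized. To avoid measurability questions, distributions $\mu$ have countable support. We set
$$r_n(\hat q,\delta)=\inf\Big\{r:\ \sup_P\mathbb P_P\big(R_P(\hat q)>r\big)\le\delta\Big\},\qquad r_n^*(\delta)=\inf_{\hat q}r_n(\hat q,\delta).$$
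The first infimum is attained when it is finite. For a sample $S$, let
$$\mathrm{err}_P(S)=\sup\{\mu(g\ne h): g\in\mathcal C\text{ is consistent with }S\}.$$
Then $\varepsilon_n=\sup_P\mathbb E[\mathrm{err}_P(S)]$, and $\varepsilon_n(\delta)$ is the worst-case $(1-\delta)$-quantile of $\mathrm{err}_P(S)$.

For a pattern $f\in F$, let $h_f$ be a concept that extends $f$ and agrees with the anchor. Let $\Lambda_x(f)=\{g(x):g\in F,\ g_{-x}=f_{-x}\}$. This set has at most $K$ elements, and $f$ has $\sum_x(|\Lambda_x(f)|-1)$ neighbors.

A *rule* $\varphi$ assigns a probability mass function $\varphi_x(\cdot\mid f_{-x})$ to each $x$ and $f_{-x}$. Its cost on $f$ is
$$c(\varphi,f)=\sum_{x\in U}-\ln\varphi_x\big(f(x)\mid f_{-x}\big).$$
By Gibbs' inequality, every rule and every random pattern satisfy
$$\sum_{x\in U}H\big(\mathbf f(x)\mid\mathbf f_{-x}\big)\le\mathbb E[c(\varphi,\mathbf f)]\le\max_{f\in F}c(\varphi,f).\tag{5}$$
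The first inequality is an equality when $\varphi$ consists of the conditional probabilities of $\mathbf f$.

## 2 Upper Bounds

The estimator is built from rules that have both a small total cost and a bounded cost at each point.

**Lemma 1.** *Let $\gamma>0$ and $b=\ln(K+1/\gamma)$. Every projection $F$ of size at most $n$ has a rule $\varphi$ such that, for all $f\in F$, we have $c(\varphi,f)\le D_n+\gamma\Delta_n$ and each term of $c(\varphi,f)$ is at most $b$.*

*Proof.* Let $\Phi$ be the set of rules for which $\varphi_x(\cdot\mid f_{-x})$ is supported on $\Lambda_x(f)$ and gives each of its elements probability at least $e^{-b}$. This set is compact and convex, and $c(\cdot,f)$ is continuous and convex on it.

Given a random pattern $\mathbf f$, let $\pi$ be the rule formed by its conditional probabilities, taken uniform on $\Lambda_x(f)$ where they are undefined. Set
$$\varphi_x(a\mid f_{-x})=\frac{\pi_x(a\mid f_{-x})+\gamma}{1+\gamma|\Lambda_x(f)|},\qquad a\in\Lambda_x(f).$$
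Then $\varphi\in\Phi$. Since $p+\gamma\ge(1+\gamma)p$ for $p\in[0,1]$,
$$-\ln\varphi_x(a\mid f_{-x})\le-\ln\pi_x(a\mid f_{-x})+\gamma(|\Lambda_x(f)|-1).$$
Hence $\mathbb E[c(\varphi,\mathbf f)]\le D_n+\gamma\Delta_n$. By the minimax theorem, a single rule in $\Phi$ satisfies this bound for all $f$. ∎

Fix one such rule for each anchor and each set $U$. Index the sample as $Z_0,\dots,Z_{n-1}$, with $Z_t=(X_t,Y_t)$. For $1\le t\le n$, define a predictor $q_t$ from $Z_0,\dots,Z_{t-1}$ as follows.

- If $x$ is among $X_0,\dots,X_{t-1}$, give its observed label probability one.
- Otherwise, take the rule for the anchor $Z_0$ and the set $U=\{X_1,\dots,X_{t-1},x\}\setminus\{X_0\}$, and apply it at $x$ to the observed labels.

The estimator is the suffix average
$$\hat q^\gamma=\frac1{|T|}\sum_{t\in T}q_t,\qquad T=\{t: n/2<t\le n\}.$$

**Theorem 2.** *For every instance $P$, every $\gamma>0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
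$$R_P(\hat q^\gamma)\le\frac8n\Big(D_n+\gamma\Delta_n+\ln(K+1/\gamma)\ln(2/\delta)\Big).$$

For $\delta\le1/4$ we have $\ln(2/\delta)\le\frac32L$. Since also $\ln(K+1/\gamma)\ge\ln2$, the choice $\gamma=L/\Delta_n$ gives the upper bound in (1). This choice plays the role of the smoothing level $L/K$ in discrete distribution estimation.

Our second upper bound concerns the classification error of ERM. Here $L$ appears with no additional factor.

**Theorem 3.** *For every binary class of VC dimension $d<\infty$,*
$$\varepsilon_n\lesssim\frac{D_n\ln(2d)}n\qquad\text{and}\qquad\varepsilon_n(\delta)\lesssim\frac{D_n\ln(2d)+L}{n}.$$

The main step is a local version of the Sauer-Shelah lemma, which we prove in Appendix B.

**Lemma 4.** *Let $F$ be a projection of size at most $n$ of a binary class of VC dimension $d$. Let $t\ge1$ be an integer, and let $N$ be the number of patterns in $F$ within Hamming distance $t$ of a given $f\in F$. Then $N\le e\,\Delta_n\,t^{D_n}$. If $t\ge 2d$, then also*
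$$N\le(e\Delta_n)^2\,(2d)^{2D_n}\,(et/d)^{6d}.$$

### 2.1 Proof of Theorem 2

Write $B=D_n+\gamma\Delta_n$. Add an independent example $Z_n$, and let $\ell_t=-\ln q_t(Y_t\mid X_t)$, which lies in $[0,b]$.

Let $\mathcal G_t$ be generated by $Z_0$, the multiset $\{Z_1,\dots,Z_t\}$, and $Z_{t+1},\dots,Z_n$. Given $\mathcal G_t$, the example $Z_t$ is uniform on this multiset, and the set $U=\{X_1,\dots,X_t\}\setminus\{X_0\}$ is fixed. If $X_t$ is repeated in the multiset or equals $X_0$, then $\ell_t=0$. Otherwise $\ell_t$ is the term at $X_t$ in the cost of the rule for $(Z_0,U)$. Lemma 1 therefore gives $\mathbb E[\ell_t\mid\mathcal G_t]\le B/t$.

As $e^u\le1+2u$ on $[0,1]$, it follows that $\mathbb E[e^{\ell_t/b}\mid\mathcal G_t]\le e^{2B/(bt)}$. The losses $\ell_{t+1},\dots,\ell_n$ are $\mathcal G_t$-measurable, so we can apply this bound successively, starting from the smallest $t\in T$. Since $\sum_{t\in T}1/t\le1$,
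$$\mathbb E\exp\Big(\frac1b\sum_{t\in T}\ell_t\Big)\le e^{2B/b}.$$
In the forward direction, $\mathbb E[\ell_t\mid Z_0,\dots,Z_{t-1}]=R_P(q_t)$. As $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac1b\sum_{t\in T}\big(\tfrac12R_P(q_t)-\ell_t\big)\Big)\le1.$$
Apply Markov's inequality to both bounds. With probability at least $1-\delta$,
$$\sum_{t\in T}R_P(q_t)\le2\sum_{t\in T}\ell_t+2b\ln(2/\delta)\le4B+4b\ln(2/\delta).$$
The theorem follows from convexity of $R_P$ and $|T|\ge n/2$. ∎

### 2.2 Proof of Theorem 3

We use the elementary facts collected in Lemma 9 of Appendix A. If $n\le d$, then $D_n\ge n/3$ and the claims are trivial. So assume $n>d$, in which case $d\le3D_n$.

Condition on the first example and use it as the anchor. Pair the remaining $m=n-1$ examples with $m$ independent ghost examples, as in the symmetrization argument of Blumer, Ehrenfeucht, Haussler and Warmuth (1989). For $t\ge4$, Chebyshev's inequality shows that a concept with error above $2t/m$ makes at least $t$ ghost errors with probability at least $1/2$.

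Now swap the two members of each pair at random. A pattern with exactly $j$ errors among the $2m$ positions has all of them in the ghost half with probability at most $2^{-j}$. Such a pattern is within Hamming distance $j$ of the target. Consequently, for $t\ge\max\{4,2d\}$,
$$\mathbb P\big(\mathrm{err}_P(S)>2t/m\big)\le2\sum_{j\ge t}N_j2^{-j},$$
where $N_j$ is the second bound of Lemma 4 for radius $j$ and size $2n$.

By Lemma 9, $\ln\Delta_{2n}\le2D_{2n}\le4D_n$ and $D_n\ge\ln2$. Moreover, $6d\ln(ej/d)\le j/10+O(d)$. Hence
$$\ln N_j\le j/10+O\big(D_n\ln(2d)\big).$$
For a large enough absolute constant $C$ and all $t\ge CD_n\ln(2d)$, we obtain
$$\mathbb P\big(\mathrm{err}_P(S)>2t/m\big)\le2\sum_{j\ge t}e^{-j/2}\le6e^{-t/2}.$$
This gives the quantile bound. Integrating the tail gives the bound in expectation. ∎

## 3 Lower Bounds

The following theorem bounds the tail of any estimator in terms of its own performance at constant confidence.

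**Theorem 5.** *Let $\hat q$ be an estimator with $A:=n\,r_n(\hat q,1/4)<\infty$. For $\delta\in[e^{-n},1/4]$, put $\rho=n\,r_n(\hat q,\delta)$. Then*
$$\text{(a)}\ \ A\ge\frac{D_n}{64},\qquad\text{(b)}\ \ \rho\ge\frac L8\ln K,\qquad\text{(c)}\ \ \rho\ge\frac L4\ln\frac{\Delta_n}{64A}.$$

We first deduce the main results, for which the case $A=\infty$ is trivial. Parts (b) and (c) give $K+\Delta_n/A\le65e^{8\rho/L}$, and part (b) gives $65\le K^7\le e^{56\rho/L}$. Together with (a) and monotonicity in $\delta$, this yields
$$L\ln(K+\Delta_n/A)\le64\rho,\qquad D_n\le64\rho,\qquad A\le\rho.$$
Theorem 2 with $\gamma=A/\Delta_n$ now proves (2), because $8(64+1+96)=1288$. Furthermore,
$$L\ln(K+\Delta_n/L)\le L\ln(K+\Delta_n/A)+L\ln\max\{1,A/L\}\le65\rho,$$
which proves the lower bound in (1).

The proof of Theorem 5 uses the following design. Given a projection of size at most $n$, let $\mu_0$ put mass $1/(4n)$ on each point of $U$ and the remaining mass on $x_0$. Each point of $U$ is then unseen with probability at least $3/4$. Under the instance $(\mu_0,h_f)$, the event
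$$G_f=\Big\{\sum_{x\in U}-\ln\hat q(f(x)\mid x)\le4A\Big\}\tag{6}$$
has probability at least $3/4$, by the definition of $A$.

### 3.1 Lower Bound, Part I: The Confidence Term

Let $\alpha=L/(4n)\le1/4$. Since $-\ln(1-\alpha)\le1.2\alpha$ and $\delta\le1/4$,
$$(1-\alpha)^n\ge\delta^{0.3}\ge2.6\,\delta.\tag{7}$$

*Proof of (b).* This is the construction of van der Hoeven et al. (2025) and Mourtada (2025). Choose an anchor and a point $x$ at which $K$ labels remain possible. Put mass $\alpha$ on $x$ and the rest on $x_0$.

Any predictor gives at least half of these labels probability at most $1/(\lfloor K/2\rfloor+1)\le K^{-1/2}$. On the sample consisting only of the anchor, some fixed label $a$ therefore satisfies $\hat q(a\mid x)\le K^{-1/2}$ with probability at least $1/2$ over the randomness of the estimator. If $a$ is the true label, then by (7) the risk is at least $\frac\alpha2\ln K$ with probability at least $1.3\delta$. ∎

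Part (c) adapts the trade-off in their estimator-dependent bounds. The unobserved outcomes are replaced by a random set of unobserved points, one of which is much heavier than the others.

*Proof of (c).* Choose a pattern $f$ with $\Delta_n$ neighbors. Each neighbor is described by the point $x$ where it differs from $f$ and its label $a$ there. Let $P_0=(\mu_0,h_f)$. On $G_f$,
$$\sum_{\text{neighbors }(x,a)}\hat q(a\mid x)\le\sum_{x\in U}\big(1-\hat q(f(x)\mid x)\big)\le4A.$$
So on $G_f$ at most $\Delta_n/16$ neighbors have $\hat q(a\mid x)>64A/\Delta_n$. By averaging, some fixed neighbor $g=(x,a)$ has this property with $P_0$-probability at most $\frac14+\frac1{16}$. The event
$$E=\{x\text{ is unseen and }\hat q(a\mid x)\le64A/\Delta_n\}$$
thus has $P_0$-probability at least $7/16$.

Now consider $P_1=(\mu_1,h_g)$, where $\mu_1$ is $(1-\alpha)\mu_0$ plus an atom of mass $\alpha$ at $x$. Every sample that avoids $x$ has exactly $(1-\alpha)^n$ times its $P_0$-probability under $P_1$. By (7), the event $E$ has $P_1$-probability at least $\frac7{16}\cdot2.6\,\delta>\delta$. On $E$, we have $R_{P_1}(\hat q)\ge\alpha\ln(\Delta_n/(64A))$. ∎

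### 3.2 Insufficiency of Weak and Ordinary Hypothesis Testing

In our setting, the two reductions considered by van der Hoeven et al. (2025) take the following form. Both start from instances $P_j=(\mu_j,h_j)$, $j=1,\dots,M$, and tests $\Psi$ that map the sample to an index.

- *Weak testing.* If every test satisfies $\max_j\mathbb P_{P_j}(\Psi=j)>\delta$, the reduction certifies the lower bound $\inf_q\max_jR_{P_j}(q)$.
- *Ordinary testing.* If every test satisfies $\max_j\mathbb P_{P_j}(\Psi\ne j)>\delta$, the reduction certifies the lower bound $\min_{j\ne k}\inf_q\max\{R_{P_j}(q),R_{P_k}(q)\}$.

**Proposition 6.** *For every class and every choice of instances, weak testing certifies at most $L\ln(K)/n$, and ordinary testing certifies at most $\varepsilon_n(\delta)\ln2$.*

*Proof.* For weak testing, let $V$ be the set of points where $h_1,\dots,h_M$ do not all agree. Fix $k$. If the sample meets $V$, let the test output the index of a concept that the sample contradicts. Otherwise let it output $k$. This test errs only under $P_k$, and there with probability $(1-\mu_k(V))^n$. That probability must exceed $\delta$, so $\mu_k(V)<\min\{1,L/n\}$ for every $k$.

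In particular, all the concepts agree at some point, so they take at most $K$ values at any point. The predictor that is uniform on these values has risk at most $\mu_k(V)\ln K\le L\ln(K)/n$ under each $P_k$.

For ordinary testing, call $j$ plausible on a sample $S$ if $h_j$ is consistent with $S$ and $\mathrm{err}_{P_j}(S)\le\varepsilon_n(\delta)$. The true index is plausible with probability at least $1-\delta$. Since every test fails, two distinct indices $j,k$ must be plausible on the same sample. Then the set $\{h_j\ne h_k\}$ has mass at most $\varepsilon_n(\delta)$ under both $\mu_j$ and $\mu_k$. The predictor that is uniform on $\{h_j(x),h_k(x)\}$ has risk at most $\varepsilon_n(\delta)\ln2$ under both instances. ∎

For halfplanes, $D_n$ is of order $\ln n$. By Theorem 3 and Proposition 6, neither reduction can certify more than $O((\ln n+L)/n)$, whereas the minimax rate is of order $L\ln(2+n/L)/n$.

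Weak testing needs samples on which all hypotheses survive together. The proof of Theorem 5(c) only needs each neighbor to survive with constant probability under $P_0$, and different neighbors may survive on different samples.

### 3.3 Lower Bound, Part II: $D_n/n$

Because the loss is unbounded, a lower bound in expectation does not directly give one in probability. We instead take pointwise medians to turn $\hat q$ into a rule of small cost.

*Proof of (a).* Take a projection attaining $D_n$. Fix $f\in F$ and $x\in U$, and work under $(\mu_0,h_f)$. Conditionally on $x$ being unseen, the law of $\hat q$ depends on $f$ only through $f_{-x}$. For $a\in\Lambda_x(f)$, let $m(a)$ be the smallest median of $\hat q(a\mid x)$ under this conditional law. Put
$$w_x=\mathbb E\big[-\ln\hat q(f(x)\mid x)\,\mathbf 1_{G_f}\big],$$
so that $\sum_xw_x\le4A$ by (6).

Each of the events $\{x\text{ unseen},\ \hat q(a\mid x)\le m(a)\}$ and $\{x\text{ unseen},\ \hat q(a\mid x)\ge m(a)\}$ has probability at least $3/8$. Its intersection with $G_f$ therefore has probability at least $1/8$. The first event, with $a=f(x)$, gives
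$$-\ln m(f(x))\le8w_x.$$
The second gives $m(a)\le8\,\mathbb E[\hat q(a\mid x)\mathbf 1_{G_f}]$. Summing over the other labels,
$$\sum_{a\ne f(x)}m(a)\le8\,\mathbb E\big[(1-\hat q(f(x)\mid x))\mathbf 1_{G_f}\big]\le8w_x.$$

Let $\varphi_x(\cdot\mid f_{-x})$ be $m$ normalized to sum to one. This is possible because $m(f(x))>0$, and it defines a rule because $m$ depends only on $x$ and $f_{-x}$. Its cost satisfies
$$c(\varphi,f)\le\sum_{x\in U}\big(8w_x+\ln(1+8w_x)\big)\le64A.$$
This holds for every $f$, so (5) gives $D_n\le64A$. ∎

### 3.4 Lower Bounds for Empirical Risk Minimization

It remains to prove the left side of (4) and to show that the factor $\ln(2d)$ on the right is needed.

**Theorem 7.** *Every binary class satisfies $n\varepsilon_n\ge D_n/40$. Moreover, for every $d=2^J$ with $J\ge3$, there is a class of VC dimension $d$ on a finite set $\mathcal X$ such that $n\varepsilon_n\ge D_n\log_2(d)/640$ for all $n\ge|\mathcal X|$.*

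The first inequality is tight for halfspaces, where both $D_n$ and $n\varepsilon_n$ are of order $d\ln(2+n/d)$ for $n\ge d$. Both claims rest on the next lemma, which turns a large number of consistent patterns into a large error under a suitable distribution.

**Lemma 8.** *Let $F$ be a projection of size at most $n$ of a binary class, and let $f\in F$. For $M\subseteq U$, let $F(f,M)$ be the set of patterns in $F$ that agree with $f$ outside $M$. If $M$ is a uniformly random subset of $U$, then*
$$\mathbb E\ln|F(f,M)|\le20\,n\varepsilon_n.$$

For any random pattern $\mathbf f$ and any fixed $M$, the chain rule gives
$$\sum_{x\in M}H\big(\mathbf f(x)\mid\mathbf f_{-x}\big)\le H\big(\mathbf f|_M\ \big|\ \mathbf f|_{U\setminus M}\big)\le\mathbb E\ln|F(\mathbf f,M)|.$$
Averaging over $M$ and applying Lemma 8 yields $D_n/2\le20n\varepsilon_n$, which is the first claim of Theorem 7. Lemma 8 and the second claim are proved in Appendix C.

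## 4 Conclusion

Smoothing and suffix averaging attain the minimax log loss for every concept class, up to constants. The number of outcomes and weak hypothesis testing account for only part of the cost of high confidence. The remainder comes from rarely observed covariates and is measured by $\Delta_n$.

We have assumed that labels are deterministic given the covariate. Our theorem therefore covers the hard family of van der Hoeven et al. (2025), but not their upper bound, and a single characterization that includes label noise remains open. Our estimator is not computationally efficient in general, and the constants have not been optimized.

## Appendix A. Auxiliary Results

The star number $\mathfrak s$ of a binary class is the supremum of all $m$ for which there are points $x_1,\dots,x_m$ and concepts $h_0,\dots,h_m$ with $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

**Lemma 9.** *Every class satisfies*
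$$D_{2n}\le2D_n,\qquad\max\{\ln K,\tfrac12\ln(1+\Delta_n)\}\le D_n\le\ln|\mathcal C|.$$
*A binary class of VC dimension $d$ also satisfies*
$$\tfrac12\min\{\mathfrak s,n\}\le\Delta_n\le\min\{\mathfrak s,n\},\qquad\tfrac13\min\{d,n\}\le D_n\le d+d\ln(2+\Delta_n/d).$$

*Proof.* For $D_{2n}\le2D_n$, split $U$ into two parts of size at most $n$, and in each entropy drop the conditioning on the other part. The bound $D_n\le\ln|\mathcal C|$ follows from the chain rule. A uniform label at a single point gives $D_n\ge\ln K$.

Next, let $\mathbf f$ equal a pattern with $\Delta_n$ neighbors with probability $1/2$, and a uniformly chosen neighbor otherwise. In the second case, the changed label has conditional probability at most $1/(1+\Delta_n)$ given the other labels. Hence $D_n\ge\frac12\ln(1+\Delta_n)$.

In a binary class, the neighbors of a pattern form a star, so $\Delta_n\le\min\{\mathfrak s,n\}$. Using one point of a star, or of a shattered set, as the anchor gives
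$$\Delta_n\ge\min\{\mathfrak s-1,n\},\qquad D_n\ge\min\{d-1,n\}\ln2.$$
Combined with $\Delta_n\ge1$ and $D_n\ge\ln2$, these give the stated lower bounds.

Finally, Haussler, Littlestone and Warmuth (1994) show that every finite binary pattern set of VC dimension at most $d$ has a deterministic rule, with predictions in $\Lambda_x(f)$, that makes at most $d$ mistakes on each pattern. Smooth this rule as in Lemma 1 with $\gamma=d/\Delta_n$. The correct predictions cost at most $\gamma\Delta_n=d$ in total, and each mistake costs at most $\ln(2+1/\gamma)$. Now apply (5). ∎

Inequality (3) follows from (1), Lemma 9, and the fact that $u\mapsto u\ln(2+s/u)$ is increasing. The entries of the table are obtained as follows.

*Parities.* The VC dimension is $d$. The points of a star must be linearly independent over $\mathbb F_2$, so $\mathfrak s=d$, and (3) applies.

*Conjunctions.* The class has $3^d+1$ members and shatters $d$ points, so $D_n$ is of order $d$. It contains the empty concept and all singletons, so $\mathfrak s=2^d$, and (1) applies.

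*Halfspaces.* Points on a circle show that $\mathfrak s=\infty$, and the VC dimension is $d+1$, so (3) gives the upper bound. For the lower bound, take $k=\lfloor d/2\rfloor$ orthogonal planes, with $m=\lfloor n/k\rfloor$ points on the unit circle of each, and anchor at the origin. If $w$ is a sum of at most one point from each circle, the halfspace $\{x:\langle w,x\rangle\ge1\}$ selects exactly these points. Choose independently on each circle no point with probability $1/2$, and a uniform point otherwise. As in Lemma 9, this gives
$$D_n\ge\tfrac k2\ln(1+m)\gtrsim d\ln(2+n/d),$$
and (1) completes the argument.

## Appendix B. Additional Proofs for Section 2

*Proof of Lemma 4.* Identify each of the $N$ patterns with the set of points where it differs from $f$. This gives a family $\mathcal A$ of sets of size at most $t$, with VC dimension at most $d$.

*First bound.* Take a minimal subfamily covering $\bigcup\mathcal A$. Each of its members has a point that lies in no other member. In the projection onto these points, each member is a neighbor of $f$. The subfamily therefore has at most $\Delta_n$ members, and $|\bigcup\mathcal A|\le t\Delta_n$. This is the star argument of Hanneke and Yang (2015).

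Let $\mathbf f$ be uniform on the $N$ patterns, and let $p_x=\mathbb P(\mathbf f(x)\ne f(x))$, so that $\sum_xp_x\le t$. We have
$$H(\mathbf f(x))\le p_x\ln(e/p_x)\le p_x\ln\Delta_n+1/\Delta_n.$$
Summing over $x\in\bigcup\mathcal A$ gives $\sum_xH(\mathbf f(x))\le t\ln(e\Delta_n)$.

Let $W$ contain each point of $U$ independently with probability $\tau$, and put $\psi(\tau)=\mathbb E_W[H(\mathbf f|_W)]$. Subadditivity of entropy gives $\psi(1/t)\le\ln(e\Delta_n)$. Differentiating the polynomial $\psi$, as in the area theorem of Ashikhmin, Kramer and ten Brink (2004), gives
$$\tau\psi'(\tau)=\mathbb E_W\sum_{x\in W}H\big(\mathbf f(x)\ \big|\ \mathbf f|_{W\setminus\{x\}}\big)\le D_n.$$
Integrating from $1/t$ to $1$ yields $\ln N=\psi(1)\le\ln(e\Delta_n)+D_n\ln t$.

*Second bound.* We reduce the radius from $t$ to $2d$ by assigning a small fingerprint to each set, in the spirit of the container method (Saxton and Thomason, 2015). Assume $N\ge2$, and put $\lambda=\ln(N)/(2d)$. For a set $\sigma$, let $N_\sigma$ count the members of $\mathcal A$ that contain it.

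For each $A\in\mathcal A$, choose as its fingerprint a maximal $\sigma\subseteq A$ with $N_\sigma\le Ne^{-\lambda|\sigma|}$. Such a set exists because the empty set qualifies. Since $N_\sigma\ge1$, we have $|\sigma|\le2d$. By maximality, every $x\in A\setminus\sigma$ satisfies
$$N_{\sigma\cup\{x\}}>Ne^{-\lambda(|\sigma|+1)}\ge e^{-\lambda}N_\sigma.$$
As $\sum_{x\notin\sigma}N_{\sigma\cup\{x\}}\le tN_\sigma$, at most $te^\lambda$ points satisfy this inequality for a given $\sigma$.

By the Sauer-Shelah lemma, a family of VC dimension at most $d$ has at most $(eu/d)^d$ traces on a set of at most $u$ points, for $u\ge d$. So at most $(ete^\lambda/d)^d=(et/d)^d\sqrt N$ members share a fingerprint. There are thus at least $\sqrt N\,(et/d)^{-d}$ distinct fingerprints.

For each fingerprint $\sigma$, fix a member $A_\sigma$ that has it. Let $W$ contain each point independently with probability $d/t\le1/2$. Then
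$$\mathbb P(A_\sigma\cap W=\sigma)\ge(d/t)^{2d}(1-d/t)^t\ge(2t/d)^{-2d}.$$
For some $W$, the projection onto $W$ therefore has at least $\sqrt N\,(et/d)^{-3d}$ patterns within distance $2d$ of $f|_W$. By the first bound, this number is at most $e\Delta_n(2d)^{D_n}$. Rearranging and squaring completes the proof. ∎

## Appendix C. Additional Proofs for Section 3

We use a version of an inequality of Barvinok and Samorodnitsky (2007).

**Lemma 10.** *If $G\subseteq\{0,1\}^k$ is nonempty and $\xi_1,\dots,\xi_k$ are independent standard exponential variables, then $\ln|G|\le\mathbb E\max_{z\in G}\sum_i\xi_iz_i$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $a$ and $b$ count the elements of $G$ with last coordinate $0$ and $1$, respectively. By Jensen's inequality and the induction hypothesis, the expectation is at least $\mathbb E\max\{\ln a,\ \xi_k+\ln b\}$. This equals $\ln a+b/a$ if $b\le a$, and $\ln b+1$ if $b>a$. In both cases it is at least $\ln(a+b)$. ∎

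*Proof of Lemma 8.* Let $(\lambda_x)_{x\in U}$ be independent standard exponential variables, with sum $\Sigma$. Given these variables, put each $x$ in $M$ independently with probability $e^{-\lambda_x}$. Then $M$ is a uniformly random subset of $U$. Given $M$, the variables $2\lambda_x$ for $x\in M$ are independent standard exponentials. Define
$$Q=\max_{g\in F(f,M)}\ \sum_{x:\,g(x)\ne f(x)}\lambda_x.$$
By Lemma 10, $\mathbb E\ln|F(f,M)|\le2\,\mathbb E[Q]$.

Suppose first that $\Sigma\le8n$. Let $\mu$ give mass $\lambda_x/(8n)$ to each $x\in U$ and the rest to $x_0$, and let $P=(\mu,h_f)$. Given $\lambda$, the set $M$ is distributed as the set of points of $U$ missed by a sample whose size $\nu$ is Poisson with mean $8n$. For that sample, $Q/(8n)\le\mathrm{err}_P$. Since $\mathrm{err}_P$ is at most one and cannot increase when examples are added,
$$\mathbb E[Q\mid\lambda]\le8n\big(\varepsilon_n+\mathbb P(\nu<n)\big)\le8n\varepsilon_n+8ne^{-4n}.$$
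The last step uses $\mathbb P(\nu<n)\le e^n\,\mathbb E[e^{-\nu}]$.

If instead $\Sigma>8n$, then $Q\le\Sigma\le8ne^{(\Sigma-8n)/2}$. As $\mathbb E[e^{\Sigma/2}]\le2^n$, the two cases together give
$$\mathbb E[Q]\le8n\varepsilon_n+8n(1+2^n)e^{-4n}\le8n\varepsilon_n+\tfrac12.$$

Finally, take two concepts that agree at one point and differ at another. Give the second point mass $1/(2n)$ and the first point the rest. This shows that $n\varepsilon_n\ge1/4$, so $\mathbb E[Q]\le10n\varepsilon_n$. ∎

*Proof of the second claim of Theorem 7.* We superimpose Reed-Solomon codes at $J$ scales. ERM pays for all the scales together, while a leave-one-out rule pays only a constant multiple of the cost of one scale.

For $j=1,\dots,J$, let $\mathbb K_j$ be the field with $2^{d^2/2^j}$ elements, and identify $[d]=\{1,\dots,d\}$ with $d$ distinct elements of it. Let
$$\mathcal X=\{x_0\}\cup\big([d]\times\mathbb K_1\times\dots\times\mathbb K_J\big).$$
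A *graph* is a set $\{(i,p_1(i),\dots,p_J(i)):i\in[d]\}$, where each $p_j$ is a polynomial over $\mathbb K_j$ of degree less than $2^j$. There are $2^{Jd^2}$ distinct graphs, each of size $d$. Let $\mathcal C$ consist of the indicators of all subsets of graphs. Its VC dimension is $d$.

*Upper bound on $D_n$.* Let $B$ be a subset of a graph, with $|B|=k$. It determines every $p_j$ with $2^j\le k$. The number of points $x$ for which $B\cup\{x\}$ is a subset of a graph is therefore at most
$$d\prod_{j:\,2^j>k}|\mathbb K_j|\le d\,2^{2d^2/(k+1)}=:m_k.$$

In any projection, the positive points of a pattern form a subset of a graph. Use the following rule at $x$, where $B$ is the set of the other positive points. If $B\cup\{x\}$ is a subset of a graph, give label $1$ probability $1/(2m_{|B|})$. Otherwise give it probability zero.

Consider a pattern with $k\le d$ positive points. Its negative points cost at most $-m_k\ln(1-1/(2m_k))\le1$ in total. If $k\ge1$, its positive points cost
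$$k\ln(2m_{k-1})\le d\ln(2d)+2d^2\ln2.$$
For $d\ge8$ the total is at most $2d^2$. By (5), $D_n\le2d^2$ for all $n$.

*Lower bound on $\varepsilon_n$.* Apply Lemma 8 with anchor $(x_0,0)$, $U=\mathcal X\setminus\{x_0\}$ and $f=0$. Let $\theta$ be the fraction of graphs contained in $M$, so that $\mathbb E[\theta]=2^{-d}$. Two independent uniformly random graphs intersect with probability at most
$$d/|\mathbb K_1|=d\,2^{-d^2/2}\le4^{-d}.$$
Hence $\mathbb E[\theta^2]\le2\cdot4^{-d}$, and the Paley-Zygmund inequality gives $\mathbb P(\theta\ge2^{-d-1})\ge1/8$. It follows that
$$20\,n\varepsilon_n\ge\mathbb E\ln|F(0,M)|\ge\frac{(Jd^2-d-1)\ln2}{8}\ge\frac{Jd^2}{16}\ge\frac{JD_n}{32}.$$
Since $J=\log_2d$, this proves the claim. ∎
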